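# The Price of Random Group Sizes in Sequential Tests with Small Error Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare two ways of supplying i.i.d. observations to an optimal sequential test of two simple hypotheses. In the first, the groups have i.i.d. random sizes $\nu$, with integer mean $m$ and finite variance. In the second, every group has size $m$. The log-likelihood ratio is assumed to be finite and non-arithmetic, with finite variance under both hypotheses.

As the error probabilities tend to zero, the difference between the two minimal average sample numbers has a limit under each hypothesis. We prove that the average of the two limits, weighted by the Kullback–Leibler numbers, always lies between $\operatorname{Var}\nu/(6m)$ and $\operatorname{Var}\nu/(2m)$. In this limit, therefore, random group sizes never help under both hypotheses. They can help under one, and we give Bernoulli and Poisson examples for every $m\ge2$. For a normal mean with known variance, each limit lies between $\operatorname{Var}\nu/(4m)$ and $\operatorname{Var}\nu/(2m)$, and both constants are best possible.

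**Keywords:** Sequential analysis; Random group size; Average sample number; Overshoot

**Subject Classifications:** 62L10, 62F03, 60K05, 60G50.

## 1. Introduction

In this article, we ask whether a statistician who tests two simple hypotheses loses anything when the observations arrive in groups of random size instead of equal groups of the same average size.

The model is due to Mukhopadhyay and de Silva (2008), who introduced the random sequential probability ratio test (RSPRT). Novikov and Popoca-Jiménez (2021) proved that, for i.i.d. group sizes, the RSPRT is optimal in the sense of Wald and Wolfowitz (1948): it minimizes the average cost under both hypotheses at once. This identifies the best test for a given distribution of the group size. It does not say how the minimum depends on that distribution. Schmitz (1993) and Novikov (2022) treat a different problem, in which the statistician chooses the sizes.

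One might expect randomness to be harmful, as it is for waiting times in queues (see Hajek, 1983), and expect Jensen's inequality to prove it. The situation is more delicate. A mean-preserving spread of a random group size can reduce the cost. At fixed error levels, random groups can beat equal groups under both hypotheses. Even as the error probabilities tend to zero, they can beat equal groups under one hypothesis.

Our main result is that, in this limit, they cannot do so under both. Let the group size $\nu$ have integer mean $m$ and finite variance, and let the log-likelihood ratio be finite and non-arithmetic, with finite variances. Denote by $\Delta_j$ the limiting number of extra observations that randomness costs under $H_j$, and by $I_j$ the Kullback–Leibler numbers. Then
$$
\frac16\,\frac{\operatorname{Var}\nu}{m}\ \le\ \frac{I_0\Delta_0+I_1\Delta_1}{I_0+I_1}\ \le\ \frac12\,\frac{\operatorname{Var}\nu}{m}.
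$$
The bounds do not involve the hypotheses. In contrast, $\Delta_1$ alone has no lower bound proportional to $\operatorname{Var}\nu/m$.

Our starting point is classical. For a given random walk, renewal theory describes the performance of probability ratio tests up to $o(1)$; see Lorden (1977), Woodroofe (1982), Siegmund (1985), and Li and Tan (2020). Fourier integrals for the overshoot constants appear in Siegmund (1979) and Woodroofe (1982). For equal groups of normal observations and close hypotheses, the constant $1/4$ in Theorem 5.1 is implicit in Siegmund's corrected diffusion approximation. The inequality of Lorden (1970) gives an upper bound $E\nu^2/E\nu$ on the cost of grouping, relative to sampling one observation at a time.

To our knowledge, the comparison of random with equal groups is new. Its proof rests on two inequalities, one involving only the group size and the other only the hypotheses.

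Section 2 describes the model.

In Section 3, the limits $\Delta_0$ and $\Delta_1$ are expressed as integrals.

Section 4 contains the two inequalities and the main theorem.

In Section 5, we treat normal, Bernoulli and Poisson observations.

The longer proofs are collected in Appendix A.

## 2. Notation and Assumptions

Let $X_1,X_2,\dots$ be i.i.d., with distribution $P_j$ and density $f_j$ under $H_j$, $j=0,1$. Put
$$
\xi_n=\log\frac{f_1(X_n)}{f_0(X_n)},\qquad \xi=\xi_1,\qquad S_n=\xi_1+\dots+\xi_n .
$$
The following condition is assumed throughout.

**Condition A.** $P_0$ and $P_1$ are mutually absolutely continuous, $E_j\xi^2<\infty$ for $j=0,1$, and there is no $h>0$ such that $P_0(\xi\in h\mathbb Z)=1$.

Discrete observations are allowed. For instance, a Bernoulli model satisfies Condition A when the two values of $\xi$ have an irrational ratio. We write
$$
I_0=-E_0\xi,\qquad I_1=E_1\xi,\qquad J=I_0+I_1=E_0\,\xi(e^\xi-1).
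$$

The group sizes $\nu_1,\nu_2,\dots$ are independent copies of a non-negative integer-valued variable $\nu$, with $E\nu>0$ and $E\nu^2<\infty$. They are independent of the observations. Let $M_k=\nu_1+\dots+\nu_k$ and $T_k=S_{M_k}$.

A test takes $\tau\ge1$ groups and then accepts or rejects $H_0$. Its decisions may depend on the sizes and observations seen so far, and may be randomized. It must terminate almost surely under both hypotheses. Let
$$
N_j(\nu;\alpha,\beta)=\inf E_jM_\tau=E\nu\cdot\inf E_j\tau ,
$$
where the infimum is over the tests whose type I and type II error probabilities are at most $\alpha$ and $\beta$. Since tests can be mixed, $N_j$ is convex in $(\alpha,\beta)$.

If a group of size $n$ costs $c_0+c_1n$, the minimal average cost is $(c_0/E\nu+c_1)N_j$. Hence a comparison of $N_j$ for two distributions with the same mean applies to every such cost, including the number of groups.

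For $a,b>0$, the RSPRT $\delta(a,b)$ stops at the first $k$ with $T_k\notin(-a,b)$, and rejects $H_0$ if $T_k\ge b$. We use Theorem 5.1 of Novikov and Popoca-Jiménez (2021) in the following form: *if $\delta(a,b)$ has error probabilities $\alpha'$ and $\beta'$, then its average sample number under $H_j$ equals $N_j(\nu;\alpha',\beta')$, $j=0,1$.*

We compare $\nu$ with groups of a constant size $m$, where $m$ is an integer and $1\le m\le E\nu$. Put
$$
d=\frac{E\nu^2}{E\nu}-m .
$$
Then $d>0$ unless $\nu\equiv m$. In the case of main interest, $E\nu=m$ and $d=\operatorname{Var}\nu/m$.

## 3. Reduction to an integral

Consider a non-arithmetic random walk $(T_k)$ whose steps have mean $\mu>0$ and finite variance. Let $R_b$ be its overshoot at the first entrance to $[b,\infty)$. As $b\to\infty$, $R_b$ converges in distribution to a variable $R$, and $ER_b\to ER$. Moreover,
$$
ER=\frac{ET_1^2}{2\mu}-\sum_{k\ge1}\frac{ET_k^-}{k},\qquad
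Ee^{-R}=\frac1\mu\exp\Big\{-\sum_{k\ge1}\frac{Ee^{-T_k^+}}{k}\Big\},\tag{3.1}
$$
and both series converge (Woodroofe, 1982, Chapter 2; Siegmund, 1985, Chapter VIII).

Our walk $T_k=S_{M_k}$ is non-arithmetic, because $S_n\in h\mathbb Z$ a.s. for some $n\ge1$ would imply $\xi\in(h/n)\mathbb Z$ a.s. So these facts apply to $(T_k)$ under $P_1$ and to $(-T_k)$ under $P_0$. Under $P_j$, put
$$
\zeta_j=E_je^{-R},\qquad D_j(\nu)=E_jR+\log\zeta_j .
$$

The next lemma is the classical expansion, stated for prescribed error levels and with no restriction on their relative rates.

**Lemma 3.1.** *As $\alpha,\beta\to0$,*
$$
\begin{aligned}
I_1N_1(\nu;\alpha,\beta)&=(1-\beta)\log(1/\alpha)+D_1(\nu)+o(1),\\
I_0N_0(\nu;\alpha,\beta)&=(1-\alpha)\log(1/\beta)+D_0(\nu)+o(1).
\end{aligned}
$$

Consequently, the limits
$$
\Delta_j=\lim_{\alpha,\beta\to0}\big[N_j(\nu;\alpha,\beta)-N_j(m;\alpha,\beta)\big]=\frac{D_j(\nu)-D_j(m)}{I_j}
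$$
exist. We denote their weighted average by
$$
\bar\Delta=(I_0\Delta_0+I_1\Delta_1)/J .
$$

Inserting empty groups does not change the overshoots. Replacing $\nu$ by $0$ with probability $1-m/E\nu$, independently of everything else, therefore leaves $\Delta_0$, $\Delta_1$ and $d$ unchanged, and makes the mean equal to $m$. **In all proofs we may and do assume that $E\nu=m$.**

With this normalization, let $G(z)=Ez^\nu$. For complex $|z|<1$, define
$$
H(z)=\sum_{k\ge1}\frac{G(z)^k-z^{km}}{k}=\log(1-z^m)-\log\big(1-G(z)\big).\tag{3.2}
$$
The hypotheses enter through
$$
Q(dx)=e^{x/2}P_0(\xi\in dx)=e^{-x/2}P_1(\xi\in dx),\qquad \varphi(t)=\int e^{itx}Q(dx).
$$
Note that $|\varphi(t)|\le\varphi(0)<1$. Finally, let $\omega=\omega(t)=t^2+\frac14$, so that $1/\omega$ is the Fourier transform of $e^{-|x|/2}$.

**Theorem 3.1.** *With the sign $+$ for $j=1$ and the sign $-$ for $j=0$,*
$$
I_j\Delta_j=\frac{I_jd}{2}-\frac1{2\pi}\int_{\mathbb R}H(\varphi(t))\,\frac{\frac12\pm it}{\omega^2}\,dt .\tag{3.3}
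$$
*In particular,*
$$
J\bar\Delta=\frac{Jd}{2}-\frac1{2\pi}\int_{\mathbb R}\frac{H(\varphi(t))}{\omega^2}\,dt .\tag{3.4}
$$

Lemma 3.1 and Theorem 3.1 are proved in the Appendix.

## 4. Bounds for the price of randomness

### 4.1. Two inequalities

The two terms in (3.4) compete. Randomness lengthens the group in which the boundary is crossed, and this accounts for the first term. The second term offsets part of that loss, and we have to show that it never offsets all of it.

Our first inequality concerns the group size alone.

**Lemma 4.1.** *We have $H(z)=(1-z)^2\sum_{n\ge0}w_nz^n$, where*
$$
w_n=\sum_{k\ge1}\frac{E(n+1-M_k)^+-(n+1-km)^+}{k}\ \ge\ 0 .\tag{4.1}
$$
*For all complex $|z|<1$,*
$$
|H(z)|\le d\,\frac{|1-z|^2}{1-|z|^2}.\tag{4.2}
$$

The second concerns the hypotheses alone.

**Lemma 4.2.**
$$
\frac1{2\pi}\int_{\mathbb R}\frac{|1-\varphi(t)|^2}{1-|\varphi(t)|^2}\,\frac{dt}{\omega^2}\ \le\ \frac J3 .\tag{4.3}
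$$

Both lemmas are proved in the Appendix. For (4.3), convexity reduces the problem to observations with two values, and for these the integral can be computed exactly.

We also need the continuous function
$$
\gamma(x)=e^{-|x|/2}-\int e^{-|x-y|/2}Q(dy),\qquad\text{for which}\quad \int e^{itx}\gamma(x)\,dx=\frac{1-\varphi(t)}{\omega}.\tag{4.4}
$$
Since $\int e^{\pm y/2}Q(dy)=1$ and $e^{-|x-y|/2}\le e^{\pm(y-x)/2}$, we have $\gamma\ge0$. Also $\gamma(0)\ge1-\varphi(0)>0$.

### 4.2. The main theorem

**Theorem 4.1.** *Let Condition A hold, let $E\nu^2<\infty$, and let $m$ be an integer with $1\le m\le E\nu$. Then*
$$
\frac d6\ \le\ \frac{I_0\Delta_0+I_1\Delta_1}{I_0+I_1}\ \le\ \frac d2 .\tag{4.5}
$$

**Proof.** By (4.2) and (4.3), the subtracted term in (3.4) is at most $Jd/3$. This gives the lower bound.

For the upper bound, expand $H$ as in Lemma 4.1. The power series converges uniformly on $|z|\le\varphi(0)$, so (4.4) and Fourier inversion give
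$$
\frac1{2\pi}\int\frac{H(\varphi)}{\omega^2}\,dt
=\sum_{n\ge0}\frac{w_n}{2\pi}\int\Big(\frac{1-\varphi}{\omega}\Big)^2\varphi^n\,dt
=\sum_{n\ge0}w_n\,(\gamma*\gamma*Q^{*n})(0).\tag{4.6}
$$
Every term on the right is non-negative. $\Box$

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, suppose that $\nu$ is not identically $m$. Then there is $j\in\{0,1\}$ such that*
$$
N_j(\nu;\alpha,\beta)>N_j(m;\alpha,\beta)\quad\text{for all sufficiently small }\alpha,\beta .
$$
*If, in addition, the distribution of $\xi$ under $P_1$ is that of $-\xi$ under $P_0$, then $d/6\le\Delta_0=\Delta_1\le d/2$.*

The first statement follows from $\max(\Delta_0,\Delta_1)\ge d/6$, and the second from symmetry. The second covers, for example, a shift in the location of a symmetric density, provided Condition A holds.

**Remark 4.1.** Theorem 4.1 also compares two constant sizes $m<m'$. In that case $d=m'-m$. Each unit added to the group size thus costs between $1/6$ and $1/2$ of an observation, in the limit and on the weighted average.

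**Remark 4.2.** The price $\bar\Delta$ is not monotone in the convex order, for any pair of hypotheses satisfying Condition A. Let $\nu$ take the values $1$ and $2m-1$ with probability $1/2$ each. Form $\nu'$ by splitting the atom at $1$ equally between $0$ and $2$.

This increases $d$ by $1/(2m)$. By (4.1), no $w_n$ decreases, and $w_0=H(0)$ increases from $0$ to $\log(4/3)$. By (3.4) and (4.6), the change in $J\bar\Delta$ is at most
$$
\frac{J}{4m}-\log(4/3)\,(\gamma*\gamma)(0),
$$
which is negative for large $m$.

## 5. Normal, Bernoulli and Poisson observations

For a normal mean, the best constants can be found.

**Theorem 5.1.** *Let $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(\theta,1)$, $\theta>0$, and let $\nu$ and $m$ be as in Theorem 4.1. Then*
$$
d/4\ \le\ \Delta_0=\Delta_1\ \le\ d/2 .
$$
*For fixed $\nu$ and $m$, the common value tends to $d/4$ as $\theta\to0$, and to $d/2$ as $\theta\to\infty$.*

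**Proof.** Here $J=\theta^2$ and $\varphi(t)=e^{-\theta^2\omega/2}$. By symmetry and (3.4),
$$
\Delta_0=\Delta_1=\frac d2-\frac1{2\pi\theta^2}\int\frac{H(e^{-\theta^2\omega/2})}{\omega^2}\,dt .
$$
By Lemma 4.1,
$$
0\le H(e^{-s})\le d\tanh(s/2)\le d\min\{s/2,1\}.
$$
Since $\int dt/\omega=2\pi$, this gives both bounds and the limit as $\theta\to\infty$.

As $s\to0$, we have $1-G(e^{-s})=ms\{1-(m+d)s/2+o(s)\}$, so $H(e^{-s})/s\to d/2$. Dominated convergence gives the limit as $\theta\to0$. $\Box$

For instance, take normal observations and Poisson-distributed group sizes with any integer mean. In the limit, randomness then costs between a quarter and a half of one observation.

**Remark 5.1.** By Theorem 5.1, the constant $1/2$ in (4.5) is best possible, and the best lower constant lies in $[1/6,1/4]$. We have not determined it. Arithmetic log-likelihood ratios are not covered by our results.

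The next theorem shows that (4.5) cannot be replaced by separate bounds for $\Delta_0$ and $\Delta_1$.

**Theorem 5.2.** *Let $m\ge2$ and $L>0$. There are two Bernoulli distributions satisfying Condition A, and a group size $\nu$ with values in $\{m-1,m,m+1\}$ and mean $m$, such that*
$$
\Delta_1<-L\,\frac{\operatorname{Var}\nu}{m}<0 .
$$
*The same is true with Poisson distributions in place of Bernoulli distributions.*

The proof is in the Appendix. The cause is a resonance. In the examples, the log-likelihood ratio of exactly $m$ observations is almost confined to a lattice, and it drifts slowly off that lattice. This is unfavourable at one boundary and favourable at the other. An occasional group of size $m\pm1$ weakens both effects.

The saving need not be small.

**Corollary 5.1.** *Under the assumptions of Theorem 4.1, $\Delta_j\ge-m$ for $j=0,1$. There is a constant $\kappa>0$ such that, for every even $m$, some Poisson hypotheses satisfying Condition A and some bounded $\nu$ with mean $m$ give $\Delta_1\le-\kappa m$.*

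**Proof.** A test that uses the sizes $\nu_k$ can be imitated with groups of size $m$, by simulating the $\nu_k$ and rounding the sample number up. This takes at most $m$ extra observations, which proves the first statement.

For the second, fix a Poisson example from the proof of Theorem 5.2 with $m=2$. Divide both Poisson means by a positive integer $r$, and multiply all group sizes by $r$. The distribution of the log-likelihood ratio of a group is unchanged, and Condition A still holds. All sample numbers, and hence $\Delta_1$, are multiplied by $r$. $\Box$

**Remark 5.2.** Corollary 4.1 needs small error probabilities, even for normal observations. Let $m\ge2$, and let $\nu\in\{0,m+1\}$ have mean $m$. Put
$$
b=(m+\tfrac12)\theta^2/2,\qquad \alpha=\beta=e^{-b},
$$
and let $\theta\to\infty$.

The test $\delta(b,b)$ meets the error constraints. Under $P_1$, the average number of non-empty groups it takes is at most $1+\sum_{k\ge1}P_1(S_{k(m+1)}<b)$, which tends to $1$.

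Now take groups of size $m$, and put $x=(m+\frac14)\theta^2/2$. A test meeting the constraints stops after the first group with $P_1$-probability at most $\beta+\alpha e^x+P_1(S_m>x)$, which tends to $0$.

By symmetry, for both $j=0$ and $j=1$,
$$
N_j(\nu;\alpha,\beta)\le m+1+o(1),\qquad N_j(m;\alpha,\beta)\ge2m-o(1).
$$
At these levels, random groups are better under both hypotheses.

## A. Appendix

### A.1. Proof of Lemma 3.1

By symmetry, it suffices to treat $N_1$. Write $F(\alpha,\beta)=(1-\beta)\log(1/\alpha)$.

Consider first $\delta(a,b)$, with $a,b\to\infty$. Let $\alpha',\beta'$ be its error probabilities and $\mathcal R$ the event that it rejects $H_0$. A change of measure gives $\beta'\le e^{-a}$ and $\alpha'\le e^{-b}$. On $\mathcal R$ we have $T_\tau=b+R_b$. Hence
$$
\alpha'=e^{-b}E_1[e^{-R_b};\mathcal R]=\zeta_1e^{-b}(1+o(1)),\qquad\text{and likewise}\quad \beta'=\zeta_0e^{-a}(1+o(1)).\tag{A.1}
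$$

By Wald's identity,
$$
I_1E_1M_\tau=E_1T_\tau=(1-\beta')b+E_1[R_b;\mathcal R]+E_0[T_\tau e^{T_\tau};\mathcal R^c].
$$
For $a\ge1$, the last term is at most $ae^{-a}$ in absolute value. The variables $R_b\ge0$ converge in distribution together with their means, so they are uniformly integrable as $b\to\infty$. Therefore the middle term tends to $E_1R$. Together with (A.1), this yields
$$
I_1E_1M_\tau=F(\alpha',\beta')+D_1(\nu)+o(1).\tag{A.2}
$$

*Upper bound.* Fix $\varepsilon>0$, and consider the four tests with
$$
a=\log(\zeta_0/\beta)\pm\varepsilon,\qquad b=\log(\zeta_1/\alpha)\pm\varepsilon .
$$
By (A.1), their ratios $(\alpha'/\alpha,\beta'/\beta)$ converge to the vertices of a square that contains $(1,1)$ in its interior. So, for small $\alpha$ and $\beta$, some mixture of the four tests has error probabilities exactly $\alpha$ and $\beta$.

For each of the four tests, $\log(1/\alpha')\le\log(1/\alpha)+\varepsilon+o(1)$. The mixture of their values of $1-\beta'$ equals $1-\beta$. Since $\varepsilon$ is arbitrary, (A.2) gives
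$$
I_1N_1(\nu;\alpha,\beta)\le F(\alpha,\beta)+D_1(\nu)+o(1).\tag{A.3}
$$

*Lower bound.* Take $a=\log(\zeta_0/\beta)$ and $b=\log(\zeta_1/\alpha)$, and put
$$
\alpha''=2\alpha'-\alpha,\qquad \beta''=2\beta'-\beta .
$$
Then $\alpha'\sim\alpha''\sim\alpha$ and $\beta'\sim\beta''\sim\beta$. By convexity,
$$
N_1(\nu;\alpha,\beta)\ge2N_1(\nu;\alpha',\beta')-N_1(\nu;\alpha'',\beta'').
$$
The RSPRT is optimal at its own error levels, so (A.2) applies to the first term on the right. Apply (A.3) to the second term. Since $2(1-\beta')-(1-\beta'')=1-\beta$, we have
$$
2F(\alpha',\beta')-F(\alpha'',\beta'')=F(\alpha,\beta)+o(1),
$$
and the lower bound follows. $\Box$

### A.2. Proof of Theorem 3.1

Let $u(n)=E_1(S_n^-+e^{-S_n^+})$ for $n\ge0$. We have
$$
E_1T_1=mI_1,\qquad E_1T_1^2=m\operatorname{Var}_1\xi+I_1^2E\nu^2 .
$$
Applying (3.1) to $\nu$ and to the constant size $m$, we obtain
$$
I_1\Delta_1=D_1(\nu)-D_1(m)=\frac{I_1d}{2}-\sum_{k\ge1}\frac{Eu(M_k)-u(km)}{k}.\tag{A.4}
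$$

Since $P_1(S_n\in dx)=e^{x/2}Q^{*n}(dx)$,
$$
u(n)=\int(1+x^-)e^{-|x|/2}\,Q^{*n}(dx).
$$
The convolution of $e^{-|x|/2}$ with itself is
$$
K(x)=(2+|x|)e^{-|x|/2}=\frac1{2\pi}\int\frac{e^{itx}}{\omega^2}\,dt ,
$$
and $(1+x^-)e^{-|x|/2}=\frac12K(x)+K'(x)$. Therefore
$$
u(n)=\frac1{2\pi}\int\varphi(t)^n\,\frac{\frac12+it}{\omega^2}\,dt .
$$

Substitute this in (A.4), and use $Ez^{M_k}=G(z)^k$. Summation and integration may be interchanged, because $|G(\varphi(t))|\le G(\varphi(0))<1$. This proves (3.3) for $j=1$.

Interchanging the hypotheses replaces $\varphi(t)$ by $\varphi(-t)$, which gives the case $j=0$. The sum of the two formulas is (3.4). $\Box$

### A.3. Proof of Lemma 4.1

For an integer $\ell\ge0$,
$$
\frac{z^\ell}{(1-z)^2}=\sum_{n\ge0}(n+1-\ell)^+z^n .
$$
Inserting this in the absolutely convergent series (3.2) gives the expansion of $H$, with the coefficients (4.1). They are non-negative by Jensen's inequality, since $EM_k=km$.

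Next let $r=e^{-s}$, $s>0$, and define
$$
g(x)=\int_0^se^{-xy}\,dy=\frac{1-e^{-sx}}{x}.
$$
As a Laplace transform, $g$ is convex and log-convex. The size-biased distribution $nP(\nu=n)/m$ has mean $m+d$. By Jensen's inequality,
$$
\frac{1-G(r)}{m}=E\Big[\frac\nu m\,g(\nu)\Big]\ge g(m+d).
$$
Using the convexity of $\log g$ and $m\ge1$, we get
$$
H(r)\le\log g(m)-\log g(m+d)\le-d\,(\log g)'(1)=d\Big(1-\frac{s}{e^s-1}\Big).
$$
The inequality $s/2\ge\tanh(s/2)$ is equivalent to $s/(e^s-1)\ge2/(e^s+1)$. Hence $H(r)\le d(1-r)/(1+r)$, that is,
$$
\sum_{n\ge0}w_nr^n\le\frac d{1-r^2}.
$$
By continuity, this also holds at $r=0$. Since $w_n\ge0$, taking $r=|z|$ gives (4.2). $\Box$

### A.4. Proof of Lemma 4.2

*Reduction to two values.* Under $P_0$, the variable $e^\xi-1$ has mean zero. Its distribution is therefore a mixture of the point mass at $0$ and of mean-zero distributions with two atoms (Kallenberg, 2002, Lemma 14.4). Each two-point component is again the null distribution of a likelihood ratio minus one.

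Let $\Pi$ be the mixing measure restricted to the two-point components, and let $\varphi_y$ and $J_y$ correspond to the component $y$. The point mass at $0$ has $\varphi\equiv1$ and $J=0$. By linearity, and by the convexity of $|z|^2$,
$$
J=\int J_y\,\Pi(dy),\qquad 1-\varphi=\int(1-\varphi_y)\,\Pi(dy),\qquad \int(1-|\varphi_y|^2)\,\Pi(dy)\le1-|\varphi|^2 .
$$
The Cauchy–Schwarz inequality now gives, for every $t$,
$$
\frac{|1-\varphi|^2}{1-|\varphi|^2}\le\int\frac{|1-\varphi_y|^2}{1-|\varphi_y|^2}\,\Pi(dy).
$$
So it suffices to prove (4.3) when $\xi$ takes two values, $-2A$ and $2B$, with $A,B>0$. The computation below does not use Condition A.

*The two-point case.* Put $C=A+B$ and $\sigma=\sinh A\,\sinh B/\sinh C$. The conditions $\int e^{\pm x/2}Q(dx)=1$ give
$$
q_+:=Q(\{2B\})=\frac{\sinh A}{\sinh C},\qquad q_-:=Q(\{-2A\})=\frac{\sinh B}{\sinh C}.
$$
Consequently,
$$
J=\int2x\sinh(x/2)\,Q(dx)=4\sigma C .\tag{A.5}
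$$

The function $\gamma$ in (4.4) vanishes outside $(-2A,2B)$, and
$$
\gamma(x)=\begin{cases}2q_-\sinh(A+x/2),&-2A\le x\le0,\\[2pt] 2q_+\sinh(B-x/2),&0\le x\le2B.\end{cases}
$$
Integration yields
$$
\int\gamma^2\,dx=4\sigma^2\{v(A)+v(B)\},\qquad v(x)=\coth x-\frac{x}{\sinh^2x}=(x\coth x)'.\tag{A.6}
$$

The identity $\sinh^2C=\sinh^2A+\sinh^2B+2\sinh A\sinh B\cosh C$ shows that
$$
1-|\varphi(t)|^2=2q_+q_-(\cosh C-\cos2Ct).
$$
Thus $1/(1-|\varphi|^2)$ has an absolutely convergent Fourier series in the functions $e^{2iC\ell t}$, $\ell\in\mathbb Z$. Its constant term is
$$
\frac1{2q_+q_-\sinh C}=\frac1{2\sigma}.
$$

By Parseval's identity,
$$
\frac1{2\pi}\int\frac{|1-\varphi|^2}{\omega^2}\,e^{2iC\ell t}\,dt=\int\gamma(x)\,\gamma(x+2C\ell)\,dx .
$$
This vanishes for $\ell\ne0$, because $\gamma$ is supported on an interval of length $2C$. Only the constant term contributes, so by (A.6) the left-hand side of (4.3) equals
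$$
2\sigma\{v(A)+v(B)\}.
$$

Finally, differentiating $x\coth x=1+\sum_{\ell\ge1}2x^2/(x^2+\pi^2\ell^2)$ gives
$$
v(x)=\sum_{\ell\ge1}\frac{4\pi^2\ell^2x}{(x^2+\pi^2\ell^2)^2}\le\frac{2x}3 .
$$
The left-hand side of (4.3) is therefore at most $4\sigma C/3$, which equals $J/3$ by (A.5). $\Box$

### A.5. Proof of Theorem 5.2

*The group size.* Let $P(\nu=m-1)=P(\nu=m+1)=\eta$ and $P(\nu=m)=1-2\eta$. Then $d=2\eta/m$ and
$$
H(z)=-\log\big(1-\eta\Phi(z)\big),\qquad \Phi(z)=\frac{z^{m-1}(1-z)^2}{1-z^m}.
$$
Subtract (3.3) with $j=0$ from (3.3) with $j=1$, and add the upper bound in (4.5), multiplied by $J$. This gives
$$
2I_1\Delta_1\le I_1d-\frac1\pi\int\frac{it\,H(\varphi(t))}{\omega^2}\,dt .
$$
As $\eta\to0$, $H/d\to m\Phi/2$ uniformly on $|z|\le\varphi(0)$. Hence, for fixed hypotheses,
$$
\limsup_{\eta\to0}\frac{\Delta_1}{d}\le\frac12-\frac{m\,\Omega}{2I_1},\qquad
\Omega=\frac1{2\pi}\int\frac{it\,\Phi(\varphi(t))}{\omega^2}\,dt .\tag{A.7}
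$$
The number $\Omega$ is real, since $\varphi(-t)=\overline{\varphi(t)}$. It remains to find hypotheses for which $\Omega/I_1$ is arbitrarily large.

*The hypotheses.* Let $h\downarrow0$, and choose an irrational number
$$
p=\frac1m-h^2+o(h^2).
$$
In the Bernoulli case, take the success probabilities
$$
\theta_0=\frac{e^{hp}-1}{e^h-1},\qquad \theta_1=\theta_0e^{h(1-p)}.
$$
In the Poisson case, take the means
$$
\theta_0=\frac{hp}{e^h-1},\qquad \theta_1=\theta_0e^h .
$$
In both cases $\xi=h(X_1-p)$, Condition A holds, and $I_1\le J=O(h^2)$. The variance of $X_1$ tends to a limit $V>0$; in the Bernoulli case this uses $m\ge2$. We show that $\Omega/h$ has a positive limit, which will complete the proof.

We need four facts about $\varphi$. The letters $c$ and $c'$ denote positive constants that do not depend on $x$, $\ell$ or small $h$.

1. Since $X_1$ is an integer, $\varphi(x+2\pi\ell/h)=e^{-2\pi i\ell p}\varphi(x)$ for $\ell\in\mathbb Z$.

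2. For fixed $x$, $\varphi(x)=1-Vh^2\omega(x)/2+o(h^2)$. To see this, put $s=\frac12+ix$, so that $s(s-1)=-\omega(x)$, and expand $\varphi(x)-1=E_0[e^{s\xi}-1-s(e^\xi-1)]$.

3. For all $x$, $|1-\varphi(x)|\le4\omega(x)(1-\varphi(0))\le c'h^2\omega(x)$. This follows from (4.4), $\gamma\ge0$ and fact 2.

4. For $|x|\le\pi/h$, $1-|\varphi(x)|\ge ch^2\omega(x)$. Indeed, $|\varphi(x)|=\varphi(0)|\chi(hx)|$, where $\chi$ is the characteristic function of a Bernoulli or Poisson distribution whose parameter tends to $1/m$. Such a function satisfies $|\chi(y)|\le1-cy^2$ for $|y|\le\pi$, and $\varphi(0)$ is given by fact 2.

*The integral.* Write $t=x+2\pi\ell/h$ with $|x|\le\pi/h$ and $\ell\in\mathbb Z$. We use the bound $|\Phi(z)|\le|1-z|^2/(1-|z|)$.

For $\ell=0$, facts 3 and 4 give $|\Phi(\varphi(x))|=O(h^2\omega(x))$. This part of $\Omega$ is therefore $O(h^2\log(1/h))=o(h)$.

For $\ell\ne0$, we have $|t|/\omega(t)^2\le h^3/(\pi|\ell|)^3$. By facts 1 and 4,
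$$
|\Phi(\varphi(t))|\le\frac{4}{ch^2\omega(x)}.
$$
So the integrand of $\Omega/h$ is dominated by a constant multiple of $|\ell|^{-3}/\omega(x)$, which is summable in $\ell$ and integrable in $x$.

For fixed $\ell\ne0$ and $x$, facts 1 and 2 give
$$
\varphi(t)^{m-1}(1-\varphi(t))^2\to-4\sin^2\frac{\pi\ell}{m},\qquad
\frac{1-\varphi(t)^m}{mh^2}\to\frac{V\omega(x)}2-2\pi i\ell ,
$$
and also $h^{-3}\,it/\omega(t)^2\to i/(2\pi\ell)^3$. Applying dominated convergence and taking real parts, we obtain
$$
\frac\Omega h\ \to\ \frac2{\pi m}\sum_{\ell\ne0}\frac{\sin^2(\pi\ell/m)}{(2\pi\ell)^2}\int_{\mathbb R}\frac{dx}{(V\omega(x)/2)^2+(2\pi\ell)^2}.
$$
The limit is positive because $m\ge2$. Thus $\Omega/I_1\to\infty$. By (A.7), choosing first $h$ and then $\eta$ small enough gives $\Delta_1<-Ld$. $\Box$

## References

Hajek, B. (1983). The proof of a folk theorem on queuing delay with applications to routing in networks. *Journal of the ACM* 30, 834–851.

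Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd edition. New York: Springer.

Li, Y. and Tan, V. Y. F. (2020). Second-order asymptotics of sequential hypothesis testing. arXiv:2001.04598.

Lorden, G. (1970). On excess over the boundary. *Annals of Mathematical Statistics* 41, 520–527.

Lorden, G. (1977). Nearly-optimal sequential tests for finitely many parameter values. *Annals of Statistics* 5, 1–21.

Mukhopadhyay, N. and de Silva, B. M. (2008). Theory and applications of a new methodology for the random sequential probability ratio test. *Statistical Methodology* 5, 424–453.

Novikov, A. (2022). Group sequential hypothesis tests with variable group sizes: optimal design and performance evaluation. arXiv:2210.07203.

Novikov, A. and Popoca-Jiménez, X. I. (2021). Optimal group-sequential tests with groups of random size. arXiv:2110.04194.

Schmitz, N. (1993). *Optimal Sequentially Planned Decision Procedures*. New York: Springer.

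Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. *Advances in Applied Probability* 11, 701–719.

Siegmund, D. (1985). *Sequential Analysis: Tests and Confidence Intervals*. New York: Springer.

Wald, A. and Wolfowitz, J. (1948). Optimum character of the sequential probability ratio test. *Annals of Mathematical Statistics* 19, 326–339.

Woodroofe, M. (1982). *Nonlinear Renewal Theory in Sequential Analysis*. Philadelphia: SIAM.
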